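\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Exact Rank Test for Stabilizing Linear Plants by Wireless Human-Machine Teams with I.I.D.\ Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless human-machine collaboration (WHMC), each operator or controller drives its own actuator through its own lossy and delayed loop. Pang et al.\ gave a sufficient stability condition for one human and one machine in terms of assumed Lyapunov gains. We determine exactly when a team of any size can stabilize a linear plant $(A,B_1,\dots,B_K)$ in mean square. The loops are independent, and each has i.i.d.\ lags of arbitrary law and a loss probability in $(0,1)$. Packets carry real numbers, a full-state sensor receives acknowledgments, and the actuators can compute but cannot hear one another. For each unstable eigenvalue $\lambda$, agent $k$ has an explicit \emph{authority} $\theta_k$ that depends only on $|\lambda|$ and on its own loop. A stabilizing causal strategy exists if and only if $\sum_k\theta_k\rank(WB_k)>\rank W$ for every such $\lambda$ and every nonzero $W$ with $WA=\lambda W$. Finite lags do not affect the threshold of a single agent, yet the number of individually insufficient agents needed for a scalar plant grows exponentially with their lag. The test on the linearization is also necessary for mean-square exponential stabilization of a nonlinear plant. Finally, the same method gives an exact condition for linear plants under the original two-loop protocol with Markov human lag, provided that the past loop timing is announced to the actuators.
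\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{emote} operators and automatic controllers increasingly act on the same physical process over wireless links. Pang et al.~\cite{Pang} modeled this setting, wireless human-machine collaboration (WHMC), with a distinctive topology: the human and the machine each have their own loop, ending in their own actuator. The stability theorem of \cite{Pang} is a sufficient condition that takes four Lyapunov gains as given. It does not say which gains are attainable, or whether better policies could save a team that fails the condition. A later overview lists the fundamental limits of WHMC, and closed-form stability constraints for large systems, among the open challenges~\cite{Pang6G}.

This topology creates a difficulty that a single loop does not have. Suppose that two agents try to remove the same unit error in one slot, and that their commands are lost independently with probabilities $p_1$ and $p_2$. If both send the full correction, the plant is overcorrected whenever both commands arrive. If only one sends, the other link is wasted. The best compromise leaves a mean-square error of $(1/p_1+1/p_2-1)^{-1}$, although the probability that nothing arrives is only $p_1p_2$. Lag makes matters worse, because each agent stays ignorant for longer of what the others have done. This paper computes the exact effect of that ignorance on stabilizability.

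\subsection{Related Work}
\subsubsection{Actuators that apply what they receive}
For such actuators, control over lossy links leads to modified Riccati equations and mean-square small-gain conditions \cite{Schenato07,Elia,Garone}. The closest result with random delays is due to Li, Lu and Su~\cite{LiLuSu}. They treat parallel channels with i.i.d.\ delays, a linear time-invariant controller and a fixed linear combination of the received packets. They reduce stabilizability to a generalized eigenvalue problem and observe an exponential effect of input delay. Ouyang, Asghari and Nayyar~\cite{Ouyang} treat several controllers with lossy uplinks and perfect links to the plant. These results do not bound what arbitrary processing at both ends of several lossy actuation loops can achieve.

\subsubsection{Limits over all causal strategies}
Sahai and Mitter~\cite{Sahai} characterized scalar stabilization over one noisy channel. For one erasure link to an actuator that can compute, Gupta and Martins~\cite{GM} obtained the threshold $p|\lambda|^2<1$. In estimation, finite random delays do not move the threshold~\cite{Schenato08}. Gupta, Martins and Baras~\cite{GMB} solved the problem with two \emph{sensors} and one controller. There, a mode seen by both sensors is limited only by the probability that both links fail. We show that the corresponding statement for two \emph{actuators} is false, and we find what replaces it.

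\subsubsection{Mathematical tools}
The overcorrection dilemma is a quadratic relative of the coordinated attack problem~\cite{VL}. We use the orthogonality principle for quadratic teams~\cite{Radner}, shorted operators~\cite{AT} and Hoeffding's projections~\cite{Hoeffding}. The scalar generating function \eqref{eq:gf} is an instance of the enumeration of Smirnov words~\cite{FS}. Lemma~\ref{lem:scale} is a variant of the scaling theorems behind the Brascamp--Lieb inequalities and radial isotropic position \cite{Barthe,Forster,BCCT}; we prove the form that we need.

\subsection{Motivation}
A designer who considers adding an operator to a wireless control system faces three questions.
\begin{enumerate}
\item When is stabilization impossible, whatever policies the humans and machines follow?
\item Can one agent's contribution be measured by a number that does not depend on its teammates?
\item How many slow agents does it take to do the work of a fast one?
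\end{enumerate}

\subsection{Contributions}
Throughout, the loops are independent, packets carry real numbers, a full-state sensor receives acknowledgments, and the actuators can store and compute.
\begin{enumerate}
\item \textbf{Exact solution of the coordination problem.} We find the least mean-square error with which separate actuators can jointly cancel a vector in finite time, together with an optimal strategy (Lemma~\ref{lem:cancel}).
\item \textbf{A weighted Hautus test.} For every linear plant and any number of agents with i.i.d.\ lags and losses, we give an explicit necessary and sufficient condition for mean-square stabilizability, including the boundary (Theorem~\ref{thm:main}). The agents enter through authorities that add. Necessity holds for all causal policies, and it extends to exponential stabilization of nonlinear plants (Proposition~\ref{prop:nl}).
\item \textbf{Application to Markov lag.} For linear plants under the two-loop protocol of \cite{Pang}, with the loop timing announced, the same lemma gives an exact spectral condition (Theorem~\ref{thm:markov}).
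\end{enumerate}

\textbf{Outline.} Section~\ref{sec:sys} defines the team, Section~\ref{sec:stab} gives the test and its consequences, Section~\ref{sec:case} treats Markov lag, and Section~\ref{sec:conc} concludes. Full proofs are in the appendices.

\textbf{Notations.} We write $(\cdot)^*$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, $\succeq$ for the semidefinite order and $\one\{\cdot\}$ for an indicator. An eigenvalue is unstable if $|\lambda|\ge1$. We set $\infty\cdot0=0$ and $1/\infty=0$. The symbol $\kappa$ denotes a positive constant that may change from line to line.

\section{WHMC Team}\label{sec:sys}
\subsection{Control System Dynamics}
There are $K$ agents, each a human or a machine, and agent $k$ commands actuator $k$. The plant is
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+\sum_{k=1}^K B_ku_k(t)+w(t),\qquad x(t)\in\mathbb{R}^{n_x},
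\end{equation}
with arbitrary real matrices $A,B_1,\dots,B_K$. The vectors $x(0),w(0),w(1),\dots$ are independent, with zero means and finite positive definite covariances. The $w(t)$ are identically distributed.

\subsection{Wireless Control Loops}
Slot $t$ runs from time $t-1$ to time $t$, and $u_k(t-1)$ is applied after the receptions of that slot. At each time $s\ge0$ the sensor issues \emph{report} $s$. Let $\sigma_k(t)\le t-1$ be the index of the latest report whose information has passed through agent $k$ to its actuator by slot $t$. We put $\sigma_k(t)=-1$ if there is none. Thus $\sigma_k$ is nondecreasing. The actuators acknowledge receptions to the sensor, so report $s$ contains
\[
x(0),\dots,x(s)\quad\text{and}\quad \sigma_i(1),\dots,\sigma_i(s),\quad i=1,\dots,K.
\]

Let $\cN^k_t$ be the $\sigma$-field of the delay and loss history of loop $k$ up to slot $t$, so that $\sigma_k(t)$ is $\cN_t^k$-measurable. Put $\cN_t=\bigvee_k\cN_t^k$. The $K$ histories are independent of one another and of $(x(0),w)$.

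Loop $k$ is described by the law of an end-to-end lag $\tau_k\in\{1,2,\dots\}\cup\{\infty\}$. It includes uplink retransmissions, reaction time and the downlink, and $\tau_k=\infty$ means loss. Put
\[
h_k(n)=\PP[\tau_k>n],\qquad p_k=\PP[\tau_k=\infty],\qquad \pi_k(n)=\prod_{m=1}^n h_k(m).
\]

\begin{assumption}[I.i.d.\ Lags]\label{ass}\normalfont
For each $k$, we have $0<p_k<1$, and for all $0\le s<t$,
\begin{equation}\label{eq:hazard}
\PP[\sigma_k(t)<s\mid\cN^k_{t-1}]=h_k(t-s)\,\one\{\sigma_k(t-1)<s\}.
\end{equation}
\end{assumption}

Both standard i.i.d.\ lag models satisfy \eqref{eq:hazard}. In the first, the command of slot $t$ is based on report $t-\tau_k(t)$, and \eqref{eq:hazard} is immediate. In the second, report $j$ arrives in slot $j+\tau_k(j)$, possibly out of order. On $\{\sigma_k(t-1)<s\}$, the conditional probability is then $\prod_{j=s}^{t-1}h_k(t-j)/h_k(t-j-1)=h_k(t-s)$. The machine loop of \cite{Pang} is the case $\tau_k\in\{1,\infty\}$. The human loop of \cite{Pang} has memory and is treated in Section~\ref{sec:case}.

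The number $\pi_k(n)$ is the probability that the information at actuator $k$ is more than $n$ slots old. Since $h_k(n)$ decreases to $p_k$,
\begin{equation}\label{eq:pi}
\pi_k(n)\ge p_k^n,\qquad \pi_k(n)^{1/n}\to p_k .
\end{equation}

\subsection{Control Algorithms}
A \emph{strategy} chooses square-integrable inputs as follows. On $\{\sigma_k(t)=j\}$, the input $u_k(t-1)$ is any measurable function of report $j$, the history $\cN^k_t$ and an independent common random seed. No report is available if $j=-1$.

Report $j$ contains all earlier reports. This class therefore includes every encoder, every human or machine policy, and every actuator rule, whether nonlinear, randomized or adaptive. The one restriction is that actuator $k$ learns about the plant and its teammates only through loop $k$.

\section{Stability Analysis}\label{sec:stab}
\subsection{Stochastic Control Loop Analysis}
We first remove the dynamics and ask how well the team can cancel one vector within $T$ slots. Let $\cV_1,\dots,\cV_K\subseteq\CC^r$ be the subspaces in which the actuators can act. Let $\cF_t$ be generated by $\cN_t$, the seed, $x(0)$ and all disturbances. A square-integrable random vector $U_k\in\cV_k$ is \emph{feasible} if it vanishes on $\{\sigma_k(T)<0\}$ and
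\[
U_k\one\{\sigma_k(T)=j\}\ \text{ is }\ \cF_j\vee\cN_T^k\text{-measurable},\qquad 0\le j<T.
\]

Let the columns of $Q_k$ be an orthonormal basis of $\cV_k$. For $X\succ0$, the shorted operator is
\[
S_k(X)=Q_k(Q_k^*X^{-1}Q_k)^{-1}Q_k^*,
\]
with $S_k=0$ if $\cV_k=\{0\}$. Put $c_k(n)=1/\pi_k(n)-1/\pi_k(n-1)\ge0$, and write $\pi_k(s,t)=\pi_k(t-s)$ and $c_k(s,t)=c_k(t-s)$. Working backward from $t=T$ to $t=0$, define
\begin{equation}\label{eq:rec}
F_k(t)=\sum_{t'=t+1}^Tc_k(t,t')G_k(t'),\qquad X_k(t)=I+\sum_{i\ne k}F_i(t),\qquad G_k(t)=S_k(X_k(t)),
\end{equation}
and set $Z_T=I+\sum_kF_k(0)$.

\begin{lemma}[Optimal Cancellation]\label{lem:cancel}\normalfont
For every square-integrable $\cF_0$-measurable $\xi\in\CC^r$,
\begin{equation}\label{eq:cancel}
\min_{U_1,\dots,U_K\text{ feasible}}\E\Big|\xi-\sum_kU_k\Big|^2=\E\big[\xi^*Z_T^{-1}\xi\big].
\end{equation}
There is an optimal choice in which each $U_k$ is linear in $\xi$ with bounded coefficients. On $\{\sigma_k(T)=j\}$, these coefficients depend only on $\sigma_k(1),\dots,\sigma_k(T)$ and on $\sigma_i(1),\dots,\sigma_i(j)$ for $i\ne k$.

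The same holds for a window that starts at any time. It also holds if $h_k(t-s)$ in \eqref{eq:hazard} is replaced by deterministic numbers $h_k(s,t)\in(0,1]$, with $\pi_k(s,t)=\prod_{t'=s+1}^th_k(s,t')$ and $c_k(s,t)=1/\pi_k(s,t)-1/\pi_k(s,t-1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cancel}.
\end{proof}

When $r=1$ and every $\cV_k=\CC$, unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:plans}
Z_T=\sum_{m\ge0}\ \sum_{0=t_0<t_1<\dots<t_m\le T}\ \sum_{\substack{k_1,\dots,k_m\\ k_j\ne k_{j+1}}}\ \prod_{j=1}^mc_{k_j}(t_{j-1},t_j).
\end{equation}
So the precision of optimal shared control is a sum over all ways of handing control from one agent to another. Define
\[
C_k(z)=\sum_{n\ge1}c_k(n)z^n .
\]
As formal power series, \eqref{eq:rec} then gives
\begin{equation}\label{eq:gf}
\sum_{T\ge0}Z_Tz^T=\frac1{1-z}\Big(1-\sum_k\frac{C_k(z)}{1+C_k(z)}\Big)^{-1}.
\end{equation}
Each agent contributes one summand, which motivates the following definition.

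\begin{definition}[Authority]\normalfont
For $0<z\le p_k$, the authority of agent $k$ is
\begin{equation}\label{eq:theta}
\theta_k(z)=1-\Big[(1-z)\sum_{n=0}^\infty\frac{z^n}{\pi_k(n)}\Big]^{-1}=1-\frac1{1+C_k(z)}\ \in(0,1].
\end{equation}
For $p_k<z\le1$, we set $\theta_k(z)=\infty$.
\end{definition}

\subsection{Stabilizability Condition of the Team}
\begin{definition}[Stabilizability]\normalfont
The plant is \emph{stochastically stabilizable} if some strategy gives $\sum_t\E|x(t)|^2<\infty$ when $w$ is replaced by zero. It is \emph{mean-square stabilizable} if some strategy gives $\sup_t\E|x(t)|^2<\infty$ in the presence of $w$.
\end{definition}
The first notion is that of \cite{Pang} with a quadratic cost.

\subsubsection{Stabilizability condition}
Our main result is the following weighted form of the Hautus test~\cite{Hautus}.

\begin{theorem}\label{thm:main}\normalfont
For the team of Section~\ref{sec:sys} under Assumption~\ref{ass}, the following are equivalent.

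(i) The plant is stochastically stabilizable.

(ii) The plant is mean-square stabilizable.

(iii) For every unstable eigenvalue $\lambda$ of $A$ and every nonzero complex matrix $W$ with $WA=\lambda W$,
\begin{equation}\label{eq:test}
\sum_{k=1}^K\theta_k\big(|\lambda|^{-2}\big)\,\rank(WB_k)>\rank W .
\end{equation}
\end{theorem}
\begin{proof}(Main ideas)
Any strategy must cancel each past disturbance separately, so Lemma~\ref{lem:cancel} bounds its second moment from below by the partial sums of $\sum_n|\lambda|^{2n}\tr Z_n^{-1}$. A trace inequality shows that this series diverges when \eqref{eq:test} fails, even with equality. When \eqref{eq:test} holds, there is an inner product in which the authorities cover every direction. This makes $Z_n$ grow faster than $|\lambda|^{2n}$, and repeating the optimal cancellation in long cycles stabilizes the plant. See Appendices~\ref{app:growth} and~\ref{app:main} for the full proof.
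\end{proof}

If \eqref{eq:test} fails, no model of the human policy is needed to conclude that the system is unstable. If it holds, a stabilizing strategy exists in which each packet carries one state vector and the acknowledgments of one cycle.

\subsubsection{Stability region}
The ranks in \eqref{eq:test} take finitely many values. For each $\lambda$, the finite authority vectors that pass the test therefore form a convex region, cut out by finitely many linear inequalities with integer coefficients. The plant determines the inequalities, and each loop determines one coordinate. If $\lambda$ has only one left eigenvector $\ell$ up to scale, there is a single inequality:
\begin{equation}\label{eq:simple}
\sum_{k:\ \ell B_k\ne0}\theta_k(|\lambda|^{-2})>1 .
\end{equation}

\subsubsection{Special cases}
\textbf{One agent.} A finite authority is at most one. For $K=1$, the test therefore says that $(A,B_1)$ is stabilizable and $p_1\rho(A)^2<1$. This is the threshold of \cite{GM}, whatever the law of the finite lags.

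\textbf{A pooled actuator.} An actuator that hears all $K$ loops is a single agent with lag $\min_k\tau_k$. For a controllable scalar plant, its threshold is $|\lambda|^2\prod_kp_k<1$, again whatever the finite lags. Separate actuators behave differently.

\begin{corollary}[Constant Lags]\label{cor:const}\normalfont
Consider a scalar plant with $a=|\lambda|^2$ and all $B_k\neq0$. Let $\tau_k\in\{d_k,\infty\}$ and $p_ka\ge1$, so that no agent suffices alone. Then
\begin{equation}\label{eq:const}
\frac1{\theta_k}=1+\frac{a^{d_k-1}(p_ka-1)}{1-p_k}.
\end{equation}
(i) A team of $K$ identical agents can stabilize the plant if and only if $K>1+a^{d-1}(pa-1)/(1-p)$.

\noindent(ii) Two agents can stabilize the plant if and only if
\[
(p_1a-1)(p_2a-1)\,a^{d_1+d_2-2}<(1-p_1)(1-p_2).
\]
\end{corollary}
\begin{proof}
Here $c_k(n)=0$ for $n<d_k$ and $c_k(n)=(1-p_k)p_k^{d_k-n-1}$ otherwise. Hence $C_k(z)=(1-p_k)z^{d_k}/(p_k-z)$, which gives \eqref{eq:const}. Apply \eqref{eq:simple}, noting that $\theta_1+\theta_2>1$ is equivalent to $(1/\theta_1-1)(1/\theta_2-1)<1$.
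\end{proof}

\textbf{Nonlinear plants.} The impossibility half of Theorem~\ref{thm:main} also applies to nonlinear plants, as considered in \cite{Pang}.

\begin{proposition}\label{prop:nl}\normalfont
Keep Assumption~\ref{ass}, and replace \eqref{eq:plant} by $x(t+1)=f(x(t),u_1(t),\dots,u_K(t))$. Let $f$ be measurable, with $f(0)=0$ and derivative $(A,B_1,\dots,B_K)$ at $0$. Suppose that for some strategy and some $\varrho\in(0,1)$,
\[
\E|x(t)|^2+\sum_k\E|u_k(t)|^2\le\kappa\varrho^t|x(0)|^2
\]
for all $t$ and all deterministic $x(0)$ in a neighborhood of $0$. Then condition (iii) of Theorem~\ref{thm:main} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nl}.
\end{proof}

\subsection{Numerical Examples of the Stability Region}
\emph{Team size.} Take a scalar plant with $\lambda=2$ and loops with $p=0.4$. Two loops feeding a pooled actuator suffice at every lag. With separate actuators and lag $d$, the smallest team has $4^{d-1}+2$ members. This is $3$, $6$, $18$, $66$ and $258$ for $d=1,\dots,5$.

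\emph{Rescuing a machine.} Take $|\lambda|^2=1.5$ and a machine with lag $1$ and loss probability $0.7$. Its authority is $6/7$, so a human must supply more than $1/7\approx0.143$. Let the human's loss probability be $0.8$. A constant lag of $5$ gives authority $0.165$ and succeeds. A constant lag of $6$ gives $0.116$ and fails. If the delivered commands have lag $2$ or $10$ with equal probability, the authority is $0.189$ and the team succeeds, although the mean lag is again $6$.

\emph{Single eigenvectors are not enough.} Take $A=\lambda I_2$ and three single-input agents with pairwise independent directions and equal authority $\theta$. Matrices $W$ of rank one require $\theta>1/2$, whereas $W=I_2$ requires $\theta>2/3$.

\section{Case Study: Two Loops with Markov Lag}\label{sec:case}
\subsection{Setup}
We now use the protocol of \cite{Pang} in place of Assumption~\ref{ass}, with the linear plant \eqref{eq:plant} and agents $M$ and $H$. In slot $t$, the machine loop delivers report $t-1$, except for losses of probability $p_M\in(0,1)$.

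Human loops run back to back from time $0$. Each begins with rounds of hybrid automatic repeat request (HARQ), and each round starts from a fresh report. The rounds are i.i.d. A round either fails after $N$ slots, with probability less than one, or succeeds after $\nu\le N$ slots. The operator then takes $\tau_H$ slots, where the successive lags form an irreducible finite Markov chain with transition matrix $\mathbf M$. One downlink slot follows, with loss probability $p_H\in(0,1)$. The rounds, the lag chain and all individual losses are independent.

If $q$ rounds fail, the age of the command and the length of the loop are
\[
D=\nu+\tau_H+1,\qquad L=Nq+D .
\]
We call the sequence of round and loop boundaries the \emph{timetable}. We assume that it is announced to both actuators as it unfolds. The losses of commands are not announced.

\subsection{System Stability}
For a left eigenvector $\ell$ of $A$, let $\tilde p_k=p_k$ if $\ell B_k\ne0$, and $\tilde p_k=1$ otherwise. Define
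\begin{equation}\label{eq:g}
g(L,D)=\frac{\tilde p_M^{\,L}}{1+(1/\tilde p_H-1)\,\tilde p_M^{\,D}},\qquad
\Phi_\ell(a)=\operatorname{diag}_j\Big(\E\big[a^Lg(L,D)\mid\tau_H=j\big]\Big).
\end{equation}

\begin{theorem}\label{thm:markov}\normalfont
With the timetable announced, the plant is stochastically stabilizable if and only if $\Phi_\ell(|\lambda|^2)$ is finite and
\begin{equation}\label{eq:markov}
\rho\big(\mathbf M\,\Phi_\ell(|\lambda|^2)\big)<1
\end{equation}
for every left eigenvector $\ell$ with an unstable eigenvalue $\lambda$. The condition remains necessary if the whole timetable is known in advance.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

In \cite{Pang}, a closed human loop contributes an assumed constant gain. Formula \eqref{eq:g} gives the best attainable improvement per loop on a shared mode. It is the factor $1/(1+(1/p_H-1)p_M^D)$, which tends to one exponentially in the age of the command. Moreover, once past timing is announced, even a perfect predictor of future lags does not enlarge the region.

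\section{Conclusions}\label{sec:conc}
For linear plants and independent loops with i.i.d.\ lags, a wireless team can achieve mean-square stability exactly when its authorities pass a weighted rank test. The test shows that separate actuators pay for lag in a way that a single actuator does not. It remains necessary with finite-rate packets, without acknowledgments, or with actuators that cannot compute, but we do not claim sufficiency in those cases. Teams with correlated loops or general Markov lags are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
We construct an attainable residual that is orthogonal to every feasible vector. The argument uses only the two-index quantities $\pi_k(s,t)$ and $c_k(s,t)$, and it does not require $\cN_0$ to be trivial. It therefore covers shifted windows and time-varying $h_k$.

For $0\le s\le t\le T$, put $\Lambda_k(s,t)=\one\{\sigma_k(t)<s\}/\pi_k(s,t)$, so that $\Lambda_k(s,s)=1$. For $s<t$, put $\delta_k(s,t)=\Lambda_k(s,t)-\Lambda_k(s,t-1)$. By \eqref{eq:hazard} and independence of the loops,
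\begin{equation}\label{eq:md}
\E\Big[\delta_i(s,t)\,\Big|\,\cF_{t-1}\vee\bigvee_{k\ne i}\cN_T^k\Big]=0 .
\end{equation}
Let $y=Z_T^{-1}\xi$ and $\chi_k(0)=y$. For $t=1,\dots,T$, define the $\cF_t$-measurable vectors
\begin{equation}\label{eq:psi}
\psi_k(t)=X_k(t)^{-1}G_k(t)\sum_{s=0}^{t-1}\delta_k(s,t)\chi_k(s),\qquad \chi_k(t)=\sum_{i\ne k}\psi_i(t),
\end{equation}
and let $\phi=y+\sum_k\sum_{t=1}^T\psi_k(t)$. All these vectors are linear in $\xi$ with bounded coefficients. By \eqref{eq:md},
\begin{equation}\label{eq:md2}
\E[\phi\mid\cF_0]=y,\qquad \E[\chi_k(s)\mid\cF_{s-1}\vee\cN_T^k]=0\quad(s\ge1).
\end{equation}

\emph{Orthogonality.} The definition of $S_k$ gives $v^*X^{-1}S_k(X)=v^*$ for $v\in\cV_k$. For such $v$,
\[
v^*\phi=v^*\Big[\sum_{s=0}^T\chi_k(s)+\sum_{0\le s<t\le T}\delta_k(s,t)\chi_k(s)\Big]=v^*\sum_{s=0}^T\Lambda_k(s,T)\chi_k(s).
\]
Let $U_k$ be feasible. On $\{\sigma_k(T)=j\}$, only the terms with $s>j$ survive. Thus
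\begin{equation}\label{eq:orth}
\E[U_k^*\phi]=\sum_{0\le j<s\le T}\frac{\E\big[\one\{\sigma_k(T)=j\}U_k^*\chi_k(s)\big]}{\pi_k(s,T)}=0 .
\end{equation}
The last step uses \eqref{eq:md2} and the $\cF_{s-1}\vee\cN_T^k$-measurability of $\one\{\sigma_k(T)=j\}U_k$.

\emph{Attainability.} Define
\begin{equation}\label{eq:opt}
U_k^\circ=\sum_{0\le s<t\le T}\big(c_k(s,t)-\delta_k(s,t)\big)G_k(t)\chi_k(s)\ \in\cV_k .
\end{equation}
If $\sigma_k(t)<s$, then $\delta_k(s,t)=c_k(s,t)$. On $\{\sigma_k(T)=j\}$, only terms with $s\le j$ can therefore be nonzero. Hence $U_k^\circ$ is feasible and has the stated dependence on the $\sigma_i$. By \eqref{eq:rec}, \eqref{eq:psi} and \eqref{eq:opt},
\begin{align*}
\sum_kU_k^\circ+\sum_k\sum_{t=1}^TX_k(t)\psi_k(t)&=\sum_k\sum_{s=0}^TF_k(s)\chi_k(s)\\
&=(Z_T-I)y+\sum_i\sum_{s=1}^T\big(X_i(s)-I\big)\psi_i(s).
\end{align*}
Canceling the common terms gives $\xi-\sum_kU_k^\circ=\phi$.

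The feasible vectors of each agent form a linear space, so \eqref{eq:orth} shows that $\phi$ is the smallest residual. Finally, \eqref{eq:orth} and \eqref{eq:md2} give $\E|\phi|^2=\E[\xi^*\phi]=\E[\xi^*y]$. \hfill$\square$

\section{Growth of $Z_n$}\label{app:growth}
Minimizing a quadratic form under a linear constraint gives
\[
y^*S_k(X)y=\min\{v^*Xv:\ v-y\in\cV_k^\perp\}.
\]
Hence $S_k$ is monotone, positively homogeneous and superadditive, and $S_k(X)\preceq X$. If $F$ is Hermitian with range in $\cV_k$ and $X-F\succ0$, the same formula gives
\begin{equation}\label{eq:shift}
S_k(X-F)=S_k(X)-F .
\end{equation}
Directly from the definition, $\tr(X^{-1}S_k(X))=\dim\cV_k$.

Under Assumption~\ref{ass}, the matrices in \eqref{eq:rec} depend only on $n=T-t$. Writing this index in brackets, we have
\[
F_k[n]=\sum_{m=1}^nc_k(m)G_k[n-m],\qquad Z_n=I+\sum_kF_k[n],\qquad G_k[n]=S_k(Z_n-F_k[n])\succeq Q_kQ_k^* .
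\]
For a subspace $\cW\subseteq\CC^r$, let $r_k(\cW)=\dim\cW-\dim(\cW\cap\cV_k^\perp)$. This is also the dimension of the orthogonal projection of $\cV_k$ onto $\cW$.

\begin{lemma}\label{lem:slow}\normalfont
If $0<z\le1$ and $\sum_k\theta_k(z)\dim\cV_k\le r$, then $\sum_nz^{-n}\tr Z_n^{-1}=\infty$.
\end{lemma}
\begin{proof}
Discard the agents with $\cV_k=\{0\}$, since they have $F_k=0$. If none remains, then $Z_n=I$ and we are done. Otherwise, every remaining agent has finite authority, so $z\le p_k<1$.

Fix $T\ge2$ and put $\zeta=z(1-1/T)$. By \eqref{eq:pi}, $C_k(\zeta)<\infty$. Let $\hat Z=\sum_{n=0}^T\zeta^nZ_n$, and define $\hat F_k$ and $\hat G_k$ likewise. Superadditivity and \eqref{eq:shift} give
\[
\hat F_k\preceq C_k(\zeta)\hat G_k\preceq C_k(\zeta)S_k(\hat Z-\hat F_k)=C_k(\zeta)\big(S_k(\hat Z)-\hat F_k\big).
\]
So $\hat F_k\preceq\theta_k(\zeta)S_k(\hat Z)$, and
\[
\hat Z\preceq(1-z)^{-1}I+\sum_k\theta_k(\zeta)S_k(\hat Z).
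\]
Take the trace against $\hat Z^{-1}$ and use $\hat Z\succeq\zeta^TZ_T$. For any remaining agent $i$, we obtain
\begin{equation}\label{eq:trace}
\zeta^{-T}\tr Z_T^{-1}\ge(1-z)\Big(r-\sum_k\theta_k(\zeta)\dim\cV_k\Big)\ge(1-z)\big(\theta_i(z)-\theta_i(\zeta)\big).
\end{equation}

If $C_i(z)<\infty$, then $C_i(\zeta)\le(1-1/T)C_i(z)$, and so
\[
\theta_i(z)-\theta_i(\zeta)\ge\frac{C_i(z)}{T(1+C_i(z))^2}.
\]
If $C_i(z)=\infty$, then $\theta_i(z)=1$. By \eqref{eq:pi}, $1+C_i(\zeta)\le\sum_n(\zeta/z)^n=T$, and so $\theta_i(z)-\theta_i(\zeta)\ge1/T$. Since $(\zeta/z)^T\ge1/4$, in both cases \eqref{eq:trace} gives $z^{-T}\tr Z_T^{-1}\ge\kappa/T$. The sum diverges.
\end{proof}

\begin{lemma}\label{lem:scale}\normalfont
Let $\beta_k\in[0,\infty)$ satisfy $\sum_k\beta_kr_k(\cW)>\dim\cW$ for every nonzero subspace $\cW$. Then $\sum_k\beta_kS_k(Y)\succeq Y$ for some $Y\succ0$.
\end{lemma}
\begin{proof}
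Discard the agents with $\cV_k=\{0\}$. For $\epsilon>0$, minimize
\[
\sum_k\beta_k\log\det(Q_k^*PQ_k)+\frac\epsilon2\tr\big[(\log P)^2\big]
\]
over $P\succ0$. The first term is at least $-\kappa\|\log P\|$, so a minimizer $P_\epsilon$ exists. Its stationarity condition is $\sum_k\beta_kS_k(P_\epsilon^{-1})+\epsilon P_\epsilon^{-1}\log P_\epsilon=0$. Equivalently,
\[
H_\epsilon:=\sum_k\beta_k\Pi_{k,\epsilon}=-\epsilon\log P_\epsilon ,
\]
where $\Pi_{k,\epsilon}=P_\epsilon^{1/2}S_k(P_\epsilon^{-1})P_\epsilon^{1/2}$ is the orthogonal projector onto $P_\epsilon^{1/2}\cV_k$.

The $H_\epsilon$ are bounded, so $H_\epsilon\to H$ along some sequence $\epsilon\to0$. Let $\mu$ be the least eigenvalue of $H$, let $\cW$ be its eigenspace, and let $J$ be the orthogonal projector onto $\cW$. Let $J_\epsilon$ be the spectral projector of $H_\epsilon$ for its $\dim\cW$ smallest eigenvalues. Then $J_\epsilon\to J$. For small $\epsilon$, any other eigenvalues of $H_\epsilon$ exceed these by a fixed $\gamma>0$.

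Choose $\cV_k'\subseteq\cV_k$ of dimension $r_k(\cW)$ on which $J$ is injective. For small $\epsilon$, $|J_\epsilon v|$ is bounded away from zero on the unit sphere of $\cV'_k$. Since $P_\epsilon^{1/2}=e^{-H_\epsilon/(2\epsilon)}$,
\[
|(I-J_\epsilon)P_\epsilon^{1/2}v|\le\kappa e^{-\gamma/(2\epsilon)}|J_\epsilon P_\epsilon^{1/2}v|,\qquad v\in\cV_k' .
\]
Extend an orthonormal basis of $P_\epsilon^{1/2}\cV_k'$ to one of $P_\epsilon^{1/2}\cV_k$. Summing over it gives $\tr(J_\epsilon\Pi_{k,\epsilon})\ge r_k(\cW)-o(1)$. Therefore
\[
\mu\dim\cW=\lim\tr(J_\epsilon H_\epsilon)\ge\sum_k\beta_kr_k(\cW)>\dim\cW .
\]
So $\mu>1$, and $H_\epsilon\succeq I$ for some $\epsilon$. Take $Y=P_\epsilon^{-1}$.
\end{proof}

\begin{lemma}\label{lem:fast}\normalfont
Let $0<z\le1$, and suppose that
\begin{equation}\label{eq:sub}
\sum_k\theta_k(z)r_k(\cW)>\dim\cW\quad\text{for every nonzero subspace }\cW\subseteq\CC^r.
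\end{equation}
Then there is $\zeta\in(0,z)$ such that $Z_n\succeq\kappa\zeta^{-n}I$ for all $n$.
\end{lemma}
\begin{proof}
Call agent $k$ \emph{strong} if $p_k<z$, and \emph{weak} otherwise. For a strong agent, put $\beta_k=r+1$. For a weak agent, put
\[
\beta_k=\frac{\bar C_k}{1+\bar C_k}<1,\qquad \bar C_k=\sum_{m=1}^{n_0}c_k(m)\zeta^m .
\]
These weights tend to $\theta_k(z)$ as $\zeta\uparrow z$ and $n_0\to\infty$. Condition \eqref{eq:sub} consists of finitely many distinct inequalities. We can therefore fix $\zeta<z$ and $n_0$ so that the $\beta_k$ satisfy the hypothesis of Lemma~\ref{lem:scale}. We also require $p_k<\zeta$ and $\pi_k(n_0)\le1/2$ for every strong $k$. Let $Y$ be given by that lemma. We claim that, for small $\epsilon>0$,
\begin{align}
F_k[n]&\succeq\epsilon\zeta^{-n}\beta_kS_k(Y)&&\text{for all }k\text{ and }n\ge n_0,\label{eq:F}\\
G_k[n]&\succeq\epsilon\zeta^{-n}(1-\beta_k)S_k(Y)&&\text{for weak }k\text{ and }n\ge0.\label{eq:G}
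\end{align}

For strong $k$, we have $F_k[n]\succeq(1/\pi_k(n)-1)Q_kQ_k^*$, and $\pi_k(n)\zeta^{-n}$ is bounded by \eqref{eq:pi}. So \eqref{eq:F} holds for these agents when $\epsilon$ is small. Since $G_k[n]\succeq Q_kQ_k^*$, a small $\epsilon$ also gives \eqref{eq:G} for $n<n_0$.

Now let $n\ge n_0$, and assume \eqref{eq:G} for all smaller indices. For weak $k$, the first $n_0$ terms of $F_k[n]$ give \eqref{eq:F}, because $\bar C_k(1-\beta_k)=\beta_k$. Then, for weak $k$,
\[
Z_n-F_k[n]\succeq\epsilon\zeta^{-n}\sum_{i\ne k}\beta_iS_i(Y)\succeq\epsilon\zeta^{-n}\big(Y-\beta_kS_k(Y)\big)\succ0 .
\]
Applying $S_k$ and \eqref{eq:shift} gives \eqref{eq:G} at $n$, which completes the induction. Summing \eqref{eq:F} over $k$ gives $Z_n\succeq\epsilon\zeta^{-n}Y$ for $n\ge n_0$. For smaller $n$, use $Z_n\succeq I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Necessity}
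Suppose that $(\lambda,W)$ violates \eqref{eq:test}. After deleting dependent rows, $W$ has full row rank $r$. Let $\cV_k$ be the range of $WB_k$. By Lemma~\ref{lem:slow},
\begin{equation}\label{eq:div}
\sum_n|\lambda|^{2n}\tr Z_n^{-1}=\infty .
\end{equation}
Fix any strategy. Put $\omega_0=x(0)$ and $\omega_s=w(s-1)$ for $s\ge1$. Then
\begin{equation}\label{eq:Wx}
Wx(T)=\sum_{s=0}^T\lambda^{T-s}W\omega_s+\sum_k\Upsilon_k,\qquad \Upsilon_k=\sum_{t=1}^T\lambda^{T-t}WB_ku_k(t-1)\in\cV_k .
\end{equation}
By induction, $x(t)$ is determined by $\cN_t$, the seed and $\omega_0,\dots,\omega_t$. Hence $\Upsilon_k\one\{\sigma_k(T)=j\}$ is determined by $\cN_j\vee\cN_T^k$, the seed and $\omega_0,\dots,\omega_j$, where $\cN_{-1}$ is trivial.

By independence, the operators
\[
\Delta_s=\E[\,\cdot\mid\cN_T,\omega_s]-\E[\,\cdot\mid\cN_T],\qquad 0\le s\le T,
\]
are orthogonal projections in $L^2$ with mutually orthogonal ranges. The vector $\Delta_s\Upsilon_k$ lies in $\cV_k$ and vanishes on $\{\sigma_k(T)<s\}$. On $\{\sigma_k(T)=j\}$ with $j\ge s$, it is determined by $\cN_j\vee\cN_T^k$ and $\omega_s$. It is thus feasible for the window from $s$ to $T$. Bessel's inequality and Lemma~\ref{lem:cancel} give
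\[
\E|Wx(T)|^2\ge\sum_{s=0}^T\E\Big|\lambda^{T-s}W\omega_s+\sum_k\Delta_s\Upsilon_k\Big|^2\ge\kappa\sum_{n=0}^T|\lambda|^{2n}\tr Z_n^{-1},
\]
because the covariances of the $W\omega_s$ are uniformly positive definite. By \eqref{eq:div}, (ii) fails.

When $w=0$, the term $s=0$ alone gives $\E|Wx(T)|^2\ge\kappa|\lambda|^{2T}\tr Z_T^{-1}$. Summing over $T$ shows that (i) fails.

\subsection{Sufficiency}
Assume (iii). Let $\cE_\lambda\subseteq\CC^{n_x}$ be the generalized eigenspace of $\lambda$. Its spectral projector $\Gamma_\lambda$ is a polynomial in $A$. Let $\mathcal R_k$ be the complex reachable subspace of $(A,B_k)$. For an unstable $\lambda$, we work in the inner product space $\cE_\lambda$ with $\cV_k=\Gamma_\lambda\mathcal R_k\subseteq\mathcal R_k$.

\emph{Step 1: Condition \eqref{eq:sub} holds on $\cE_\lambda$ with $z=|\lambda|^{-2}$.} Let $A_0$ be the adjoint of the restriction of $A-\lambda I$ to $\cE_\lambda$. It is nilpotent and leaves each $\cV_k^\perp$ invariant. We use induction on the least $j\ge1$ with $A_0^j\cW=\{0\}$.

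If $j=1$, let the columns of $Q$ be an orthonormal basis of $\cW$, and put $W=Q^*\Gamma_\lambda$. Then $WA=\lambda W$ and $\rank W=\dim\cW$. Also, $\rank(WB_k)=\dim W\mathcal R_k=r_k(\cW)$. So \eqref{eq:test} is the required inequality.

If $j>1$, put $\cW_0=\cW\cap\ker A_0$ and $\cW_1=A_0\cW\ne\{0\}$. Then $\dim\cW=\dim\cW_0+\dim\cW_1$. The rank-nullity theorem for $A_0$ on $\cW\cap\cV_k^\perp$ gives
\[
\dim(\cW\cap\cV_k^\perp)\le\dim(\cW_0\cap\cV_k^\perp)+\dim(\cW_1\cap\cV_k^\perp).
\]
Hence $r_k(\cW)\ge r_k(\cW_0)+r_k(\cW_1)$. Adding the strict inequality for $\cW_1$ to the non-strict one for $\cW_0$ proves the claim.

\emph{Step 2: The strategy.} Lemma~\ref{lem:fast} now gives a number $\zeta_\lambda<|\lambda|^{-2}$ for each unstable $\lambda$. Divide time into cycles of $T+n_x$ slots, and consider a cycle that starts at $t_0$. Apply Lemma~\ref{lem:cancel} to $\xi=\Gamma_\lambda x(t_0)$ over its first $T$ slots. This gives vectors $U_{k,\lambda}\in\Gamma_\lambda\mathcal R_k$ with
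\begin{equation}\label{eq:res}
\E\Big|\Gamma_\lambda x(t_0)-\sum_kU_{k,\lambda}\Big|^2\le\kappa\zeta_\lambda^T\,\E|x(t_0)|^2 .
\end{equation}
Actuator $k$ can compute $U_{k,\lambda}$. It is zero if no report of this cycle has arrived. Otherwise, the latest report contains $x(t_0)$ and all the acknowledgments required. Put $U_{k,\lambda}=0$ for stable $\lambda$, and let $U_k=\operatorname{Re}\sum_\lambda U_{k,\lambda}$. This is a real vector in $\mathcal R_k$.

Actuator $k$ applies zero in the first $T$ slots. In the last $n_x$ slots it applies inputs, linear in $U_k$, whose total effect on the final state is $-A^{T+n_x}U_k\in\mathcal R_k$. Then
\[
x(t_0+T+n_x)=\operatorname{Re}\sum_\lambda A^{T+n_x}\Big(\Gamma_\lambda x(t_0)-\sum_kU_{k,\lambda}\Big)+\bar w,
\]
where $\bar w$ collects the disturbances of the cycle.

Choose $\varrho<1$ larger than every stable $|\lambda|$ and every $|\lambda|\zeta_\lambda^{1/2}$ with $\lambda$ unstable. By the Jordan form and \eqref{eq:res},
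\[
\|x(t_0+T+n_x)\|_{L^2}\le\kappa T^{n_x}\varrho^T\|x(t_0)\|_{L^2}+\|\bar w\|_{L^2},
\]
with $\kappa$ independent of $T$ and $t_0$. Fix $T$ so that the coefficient is at most $1/2$. The norms at cycle boundaries are then bounded, and they decay geometrically when $w=0$. Within a cycle, $\|x(t)\|_{L^2}$ is at most a constant times $\|x(t_0)\|_{L^2}+\|w(0)\|_{L^2}$. This proves (i) and (ii). \hfill$\square$

\section{Proof of Proposition~\ref{prop:nl}}\label{app:nl}
Suppose that $(\lambda,W)$ violates \eqref{eq:test}, with $W$ of full row rank, so that \eqref{eq:div} holds. Fix $T$ and a real unit vector $v$, and start from $x(0)=\epsilon v$. Let $\tilde x$ be the state of the disturbance-free linear plant with the same initial state and the same input random variables.

Inputs applied before any report arrives do not depend on $x(0)$. They vanish almost surely, by the assumed bound at $x(0)=0$. The vectors $\Upsilon_k$ in \eqref{eq:Wx} are therefore feasible. Let $\phi$ be the optimal residual for $\xi=\lambda^TWv$. It is bounded and does not depend on $\epsilon$. By \eqref{eq:orth},
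\[
\E[\phi^*W\tilde x(T)]/\epsilon=\E[\phi^*\xi]=\E|\phi|^2 .
\]

The states and inputs up to time $T$, divided by $\epsilon$, are bounded in $L^2$. By differentiability of $f$ at $0$ and induction on time, $(x(T)-\tilde x(T))/\epsilon\to0$ in probability as $\epsilon\to0$. This quotient is bounded in $L^2$, so it also tends to zero in $L^1$. Thus $\E[\phi^*Wx(T)]/\epsilon\to\E|\phi|^2$. The Cauchy--Schwarz inequality and the assumed bound give
\[
|\lambda|^{2T}(Wv)^*Z_T^{-1}Wv=\E|\phi|^2\le\kappa\varrho^T,
\]
with $\kappa$ independent of $T$. Summing over an orthonormal basis of vectors $v$ and over $T$ contradicts \eqref{eq:div}, because $WW^*\succ0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}
Condition on the timetable. Each command then occupies a known interval $(s,t]$, where $s$ is its report index and $t$ is its delivery slot. The intervals of one agent are disjoint. Lemma~\ref{lem:cancel} applies with $h_k(s,t)=p_k$ if agent $k$ has a command in slot $t$ whose report index is at least $s$, and $h_k(s,t)=1$ otherwise.

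Fix $\ell$, take $r=1$, and let $\cV_k$ be the range of $\ell B_k$. Give each command of agent $k$ the weight $o_k=1/\tilde p_k-1$, and give a family of commands the product of their weights. If $\cV_k=\CC$, then $1/\pi_k(s,t)$ is the total weight of all families of that agent's commands inside $(s,t]$. So $c_k(s,t)$ is the total weight of those families whose last command ends at $t$.

Any family of disjoint commands splits uniquely into maximal runs of one agent. By \eqref{eq:plans}, $Z_T$ is therefore the total weight of all families of pairwise disjoint commands in the window. No command straddles a human loop boundary, so $Z_T$ factors at these boundaries. A complete loop contributes
\[
(1+o_M)^L+o_H(1+o_M)^{L-D}=1/g(L,D),
\]
and a partial loop of $n$ slots contributes at least $\tilde p_M^{-n}$. Write $a=|\lambda|^2$ and $g_i=g(L_i,D_i)$.

\emph{Necessity.} Given the whole timetable, the argument of Appendix~\ref{app:main} bounds the conditional mean of $|\ell x(T)|^2$ below by $\kappa a^T/Z_T$. Sum over the loop boundaries $T$, and then average over timetables. Stochastic stability implies
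\[
\sum_{m\ge1}\E\prod_{i=1}^ma^{L_i}g_i=\sum_{m\ge1}\mu_0\,\Phi_\ell(a)\big(\mathbf M\Phi_\ell(a)\big)^{m-1}\one<\infty,
\]
where $\mu_0$ is the initial lag law and $\one$ is the all-ones vector. Since $\mathbf M$ is irreducible and $\Phi_\ell(a)$ has a positive diagonal, $\Phi_\ell(a)$ is finite. The Perron--Frobenius theorem then gives \eqref{eq:markov}.

\emph{Sufficiency for one coordinate.} Suppose that \eqref{eq:markov} holds for a given pair $(\tilde p_M,\tilde p_H)$. Each diagonal entry of $\Phi_\ell(a)$ is $\E[(a\tilde p_M)^{Nq}]$ times a polynomial in $a$, and $q$ is geometric. The condition therefore still holds at some $b>a$. Put $\beta=\max\{1,b\tilde p_M\}$, so that $\E\beta^{Nq}<\infty$.

Consider a window of $T$ slots that starts at $t_0$. Let $L_0$ be the time from $t_0$ to the next loop boundary, and number the subsequent loops $1,2,\dots$. Summing over the possible number $m$ of these loops completed in the window, the factorization gives
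\[
\frac{b^T}{Z_T}\le\beta^{L_0}\sum_{m\ge0}\Big(\prod_{i=1}^mb^{L_i}g_i\Big)\beta^{L_{m+1}} .
\]
Given the history up to the first boundary, the mean of the sum is uniformly bounded, because $\sum_m(\mathbf M\Phi_\ell(b))^m$ converges. Given the history up to $t_0$, the variable $L_0$ is stochastically dominated by $Nq$ plus a constant. Hence, uniformly in $t_0$,
\begin{equation}\label{eq:unif}
\E[1/Z_T\mid\text{history up to }t_0]\le\kappa b^{-T}.
\end{equation}
The optimal corrections \eqref{eq:opt} use the timetable only up to $t_0+T$, so the actuators can compute them.

\emph{Sufficiency for the plant.} Fix an unstable $\lambda$, and take $\cV_M,\cV_H\subseteq\cE_\lambda$ as in Appendix~\ref{app:main}. Every proper $A$-invariant subspace of $\cE_\lambda$ is annihilated by a left eigenvector for $\lambda$, since its orthogonal complement contains a null vector of $A_0$. An eigenvector with $\ell B_M=0$ and $\ell B_H=0$ would have $g=1$ and violate \eqref{eq:markov}. Thus $\cV_M+\cV_H=\cE_\lambda$.

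Extend a basis of $\cV_M\cap\cV_H$ to bases of $\cV_M$ and $\cV_H$. Their union is a basis of $\cE_\lambda$. If a basis vector lies outside $\cV_H$, then some eigenvector has $\ell B_H=0$, so \eqref{eq:markov} holds for the pair $(p_M,1)$. Likewise, it holds for $(1,p_H)$ if a basis vector lies outside $\cV_M$. It always holds for $(p_M,p_H)$, because $g$ is nondecreasing in both probabilities.

Cancel each coordinate of $\Gamma_\lambda x(t_0)$ by the scalar strategy of the agents whose subspaces contain that basis vector. By \eqref{eq:unif}, inequality \eqref{eq:res} holds with some $\zeta_\lambda<|\lambda|^{-2}$. Step 2 of Appendix~\ref{app:main} completes the proof. \hfill$\square$

\end{document}
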